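\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Open Question}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\xorigin}{x_{\mathrm{ref}}}
\newcommand{\Nb}{\bar N}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }

\title{A linearly-convergent method for geodesically convex optimization\\ on every manifold of bounded curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be Lipschitz and geodesically convex on a ball of radius $r$ in a $d$-dimensional Riemannian manifold with sectional curvatures in $[-K,K]$.
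Can $f$ be minimized at a linear rate, at a cost per query that does not grow with the accuracy?
This is known for spaces of constant curvature and, more generally, for locally symmetric spaces.
We show that the curvature bound alone suffices.
Our deterministic algorithm reaches accuracy $\epsilon$ with $2^{O(d)}\zeta\log(2/\epsilon)$ function values and $O(d^3)$ operations per value, where $\zeta=\Theta(1+r\sqrt K)$.
This answers the open question of Criscitiello, Mart\'inez-Rubio and Boumal in every fixed dimension.
A variant converges at a rate independent of curvature: on Hadamard manifolds it uses $2^{O(d)}(\log(2/\epsilon)+\zeta^2\log(2\zeta))$ values.
Whether the dependence on $d$ can be made polynomial remains open.
\end{abstract}

\section{Introduction and background}

The method of centers~\citep{huard} is one of the oldest schemes in convex optimization.
To minimize a convex function $f$, it keeps a level $c$, finds a point $x$ well inside the sublevel set $\{f\le c\}$, and lowers $c$ toward $f(x)$.
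If $x$ is central enough, each round removes a fixed fraction of the gap $c-\min f$.
The sublevel sets can become very thin, so the work lies in remembering their shape from one round to the next.
In $\reals^d$, an ellipsoid does this job.

We study this scheme for geodesically convex (g-convex) functions.
On a manifold, a change of normal coordinates can bend a thin set by much more than its thickness, and a curvature bound gives no obvious way to carry an ellipsoid along.

Let us fix the setting.
The manifold $\calM$ is complete, has dimension $d$, and has sectional curvatures in $[-K,K]$.
We write $\|\cdot\|$ for the Riemannian norm and $P_{p\to x}$ for parallel transport along the minimizing geodesic from $p$ to $x$.
A set is \emph{g-convex} if any two of its points are joined by exactly one minimizing geodesic of $\calM$, and that geodesic stays in the set.
The ball $D=\bar B(\xorigin,r)$ is assumed g-convex.
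The function $f\colon D\to\reals$ is $M$-Lipschitz and convex along these geodesics.
It has a minimizer $x^*$, with value $f^*$.
At each interior point $x$ of $D$ it has a \emph{subgradient}: a vector $g$ with $f(y)\ge f(x)+\langle g,\log_x y\rangle$ for all $y\in D$~\citep[Ch.~3]{udriste}.
We put $\zeta=r\sqrt K/\tanh(r\sqrt K)$, with $\zeta=1$ if $K=0$.

An algorithm is given $\xorigin,r,K,M$ and an orthonormal basis at $\xorigin$, and learns about $f$ through queries.
It uses exact real arithmetic.
Each evaluation of $\exp$, $\log$, $\dist$ or $P$ counts as one operation, and the algorithm has no other access to $\calM$.

\begin{question}[\citealp{cmb}]\label{q}
Can a deterministic first-order algorithm find $x\in D$ with $f(x)-f^*\le\epsilon Mr$ using (a) $O(\mathrm{poly}(\zeta,d)\log(\epsilon^{-1}))$ queries and (b) $\mathrm{poly}(\zeta,d)$ operations per query?
\end{question}

For constant curvature, \citet{cmb} obtain $O(\zeta d^2\log^2(\epsilon^{-1}))$ queries with $O(d^2)$ operations each.
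We remove both the restriction on the manifold and the second logarithm.
All constants hidden in $O(\cdot)$ are absolute.

\begin{theorem}\label{main}
In the setting above, there is a deterministic algorithm which, for every $\epsilon\in(0,1)$, finds $x\in D$ with $f(x)-f^*\le\epsilon Mr$ using
\[
2^{O(d)}\,\zeta\,\log(2/\epsilon)
\]
values of $f$, with $O(d^3)$ operations between consecutive queries.
\end{theorem}

The curvature can also be taken out of the rate, at an additive cost.

\begin{theorem}\label{additive}
The query bound in Theorem~\ref{main} can be replaced by $2^{O(d)}\log(2/\epsilon)+2^{O(d^2+d\zeta)}$.
If $\calM$ is a Hadamard manifold, it can be replaced by
\[
2^{O(d)}\big(\log(2/\epsilon)+\zeta^2\log(2\zeta)\big).
\]
\end{theorem}

Theorem~\ref{main} answers Open Question~\ref{q} positively in every fixed dimension, and more generally when $d=O(\log(2\zeta))$.
It does not settle the question for arbitrary $d$, since the number of queries is exponential in $d$.
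The dependence on $\epsilon$ is optimal, because order $\log(\epsilon^{-1})$ queries are needed already in Euclidean space~\citep{ny}.
The factor $\zeta$ is optimal up to a logarithm, because hyperbolic space requires $\Omega(\zeta/\log\zeta)$ queries for large $\zeta$ and small $\epsilon$~\citep{cb}.

Section~\ref{outer} reduces both theorems to tracking a center of a slowly changing g-convex set, and Section~\ref{tracking} solves that problem.
The idea is to remember only the successive widths of the set, together with a pair of vectors realizing each width.
This information survives errors that are small compared with the length of each vector, even when they are huge compared with the thickness of the set.
Bounded curvature produces errors of just this kind.
Section~\ref{obstacles} identifies where the exponential in $d$ comes from.

\head{Related work}
On hyperbolic space, \citet{zyzz} reach $O(d^2(\zeta+\log(\epsilon^{-1})))$ queries with a single Klein chart, and \citet{ck} give an ellipsoid method for horospherically convex functions.
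The closest work is that of \citet{hs}, who answer Open Question~\ref{q} on all locally symmetric manifolds.
On those spaces their bound is far better than ours in $d$.
Their outer loop lowers a level halfway to the current value and works with the logarithms of a local sublevel set, and our proof of Theorem~\ref{main} has the same outer loop.
They change base point by using that the curvature tensor is parallel.
Section~\ref{tracking} needs no control on any derivative of the curvature.

Without symmetry, the centerpoint method of \citet{rusciano} makes few queries, but comes with no bound on the cost of choosing them.
The subgradient method~\citep{zs} has cheap iterations and a sublinear rate.
Bundle methods converge linearly under sharp growth~\citep{dgm}, and interior-point methods do so given a self-concordant barrier~\citep{hnw}.
We know of no earlier method whose total cost is $O(\log(\epsilon^{-1}))$ under the hypotheses of Open Question~\ref{q}, even for fixed $d$ and $\zeta$.

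Several of our tools are standard.
Localization to small balls follows \citet{mr} and \citet{cmb}.
The comparison estimate and the use of barycenters follow \citet{karcher} and \citet{bk}.
Optimization from membership tests is classical in Euclidean space~\citep{gls}, as is nesting one-dimensional searches.
The count of stages on Hadamard manifolds is an inexact Riemannian version of the finite termination argument for the ball-proximal method~\citep{brox}.

\section{A method of centers for manifolds of bounded curvature}\label{outer}

We use the following constants, which we have not tried to optimize:
\[
\beta=200,\quad \Lambda=2^{25d},\quad \kappa=2^{-35d},\quad \theta=2^{-150d},\quad \tau=2^{-d-1},\quad
R=\min\Big\{r,\sqrt{\tfrac{\theta}{40\Gamma dK}}\Big\}.
\]
Here $\Gamma$ is the absolute constant of Lemma~\ref{geom}, and $R=r$ if $K=0$.
Thus $r/R\le2^{O(d)}\zeta$.
By that lemma, for $a\in D$ and $s\le2R$ the set $D\cap\bar B(a,s)$ is g-convex, and $\dist(a,\cdot)$ is g-convex on it.

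For a closed g-convex set $C\subseteq D$ and a point $x\in C$, let
\[
S(x,C)=\log_x\big(C\cap\bar B(x,R)\big)\subset\T_x\calM .
\]
We call $x$ a \emph{center} of $C$ if it is an interior point of $C$ and $-S(x,C)\subseteq\Lambda\conv S(x,C)$.
Two such sets $C,C'$ are \emph{close at $x$} if both contain $x$, and each contains the midpoint between $x$ and any point of the other.
In that case $\frac12S(x,C)\subseteq S(x,C')\subseteq2S(x,C)$.

\begin{proposition}\label{track}
Let $C_0\subseteq D$ be a closed g-convex set containing $\bar B(\xorigin,R/10)$.
Then $x_0=\xorigin$ is a center of $C_0$, and there is a deterministic procedure with the following properties.
In round $k=0,1,\dots$ it receives a membership oracle for a closed g-convex set $C_{k+1}\subseteq D$ that is close to $C_k$ at $x_k$, and it returns a center $x_{k+1}$ of $C_{k+1}$.
The first $T$ rounds use $2^{O(d)}T$ membership tests, with $O(d^3)$ operations between consecutive tests.
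\end{proposition}

Why does a center help?
Let $\phi\le c$ on $C$, and let $g$ be a subgradient of $\phi$ on $C$ at a center $x$.
Then $\langle g,v\rangle\le c-\phi(x)$ for all $v\in\conv S(x,C)$.
Taking $v=-\log_x(q)/\Lambda$ gives $\phi(x)-\phi(q)\le\Lambda(c-\phi(x))$, and so
\begin{equation}\label{central}
c-\phi(q)\le2\Lambda\,(c-\phi(x))\qquad\text{for all }q\in C\cap\bar B(x,R).
\end{equation}
For the sets used below, a membership test needs at most one value of $f$.
We charge one query to every test.

\begin{proof}[Proof of Theorem~\ref{main}]
Write $L(c)=\{p\in D:f(p)\le c\}$.
Run Proposition~\ref{track} with $C_k=L(c_k)$, where
\[
c_0=f(\xorigin)+MR,\qquad c_{k+1}=\tfrac12\big(c_k+f(x_k)\big).
\]
By convexity, $C_{k+1}$ is close to $C_k$ at $x_k$.
Let $q$ be the point at fraction $t=R/(2r)$ of the geodesic from $x_k$ to $x^*$.
It lies in $C_k\cap\bar B(x_k,R)$, and $c_k-f(q)\ge t(c_k-f^*)$.
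Hence~\eqref{central} gives
\[
c_{k+1}-f^*\le\Big(1-\frac{R}{8\Lambda r}\Big)(c_k-f^*).
\]
Since $c_0-f^*\le2Mr$ and $f(x_T)\le c_T$, it suffices to run $T=\lceil8\Lambda(r/R)\log(2/\epsilon)\rceil$ rounds.
\end{proof}

To remove the factor $r/R$ from the rate, we keep the small ball in place for as long as possible.

\begin{proof}[Proof of Theorem~\ref{additive}]
Let $\rho=R/10$, $\lambda=\rho^2/(16r^2)$ and $\delta=\lambda\rho/(32\Lambda)$.
The algorithm runs in stages.
A stage starts with a level $c$, an anchor $a\in L(c)$, and a center $x$ of $L(c)\cap\bar B(a,\rho)$.
Initially $a=x=\xorigin$ and $c=c_0$.
After each update below, one round of Proposition~\ref{track} replaces $x$ by a center of the new set.
\begin{enumerate}
\item While $\dist(a,x)\le\rho-\delta$, update $c\leftarrow(c+f(x))/2$. When this loop ends, put $a'=x$.
\item Enlarge the radius $s$ of the ball around $a$ from $\rho$ to $2\rho$, by updates $s\leftarrow\min\{2\rho,\,2s-\dist(a,x)\}$.
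\item Intersect with $\bar B(a',s')$ for $s'=3\rho$, which does not change the set. Reduce $s'$ to $\rho$ by updates $s'\leftarrow\max\{\rho,\,(s'+\dist(a',x))/2\}$.
\end{enumerate}
The set is now $L(c)\cap\bar B(a',\rho)$, and the next stage starts with anchor $a'$.
Consecutive sets are close at $x$, by convexity of $f$ and of the distances.
They all have diameter less than $R$, so~\eqref{central} applies to all their points.

Throughout step 1, and when it ends, $L(c)$ has a point within distance $\rho-\delta$ of $a$: either $a$ itself or the previous center.
Moving from that point a fraction $\delta/(2r)$ toward $x^*$ shows that the local gap $\Delta=c-\min_{D\cap\bar B(a,\rho)}f$ satisfies
\[
\tfrac{\delta}{2r}(c-f^*)\le\Delta\le c-f^* .
\]
By~\eqref{central}, each update of $c$ multiplies $\Delta$ by at most $1-1/(4\Lambda)$.
So, once $n$ stages have begun and $c$ has been updated $T$ times in total,
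\[
f(x)-f^*\le c-f^*\le2Mr\,(2r/\delta)^n\big(1-\tfrac1{4\Lambda}\big)^T .
\]
We stop when the right side is at most $\epsilon Mr$.

Let $m=\dist(a,L(c))$ at the end of step 1.
The observation above and~\eqref{central} for $\phi=\dist(a,\cdot)$ give $\delta\le\rho-m\le2\Lambda\delta$.
Again by~\eqref{central}, each update in step 2 but the last multiplies $s-m$ by at least $1+1/(2\Lambda)$.
Likewise, each update in step 3 but the last multiplies $s'$ by at most $1-1/(4\Lambda)$.
A run with $n$ stages therefore has
\[
O\big(\Lambda\log(2/\epsilon)+\Lambda n\log(2r/\delta)\big)
\]
rounds, where $\log(2r/\delta)=O(d+\log\zeta)$.

It remains to bound $n$.
All anchors after $a$ lie in $L(c)$, at distance at least $m>\rho/2$ from $a$.
The anchors are thus $\rho/2$-separated in $D$, and Bishop--Gromov volume comparison gives $n\le(9r/\rho)^de^{3dr\sqrt K}\le2^{O(d^2+d\zeta)}$.

Now let $\calM$ be Hadamard, and put $\ell=\dist(a',x^*)\le2r$.
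The point at fraction $\lambda$ from $a'$ to $x^*$ lies in $L(c)$.
Strong convexity of the squared distance yields
\[
m^2\le(1-\lambda)\rho^2+\lambda\,\dist(a,x^*)^2-\lambda(1-\lambda)\ell^2 .
\]
We have $\rho^2-m^2\le4\Lambda\delta\rho=\lambda\rho^2/8$ and $\lambda\ell^2\le\rho^2/4$.
It follows that $\dist(a,x^*)^2-\ell^2\ge\rho^2/2$.
Therefore $n\le1+2r^2/\rho^2\le2^{O(d)}\zeta^2$.
\end{proof}

\section{Tracking a center}\label{tracking}

We now prove Proposition~\ref{track}.
Tangent vectors are written in an orthonormal basis $e^1,\dots,e^d$, and $|\cdot|$ denotes the \emph{maximum norm} in that basis.
Subscripts on vectors denote coordinates.
The vectors $v_{\le j}$, $v_{<j}$ and $v_J$ keep the indicated coordinates of $v$ and set the others to zero.

\head{Gauges of g-convex sets}
Two points of $D$ at distance less than $\pi/\sqrt K$ are not conjugate and are joined by a unique minimizing geodesic.
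So neither is a cut point of the other, and we need no assumption on the injectivity radius.
The one comparison estimate we need is the following, where $\|u\wedge v\|$ is the area of the parallelogram spanned by $u$ and $v$.

\begin{lemma}\label{geom}
There is an absolute constant $\Gamma\ge100$ with the following property.
Let $x,p,q\in D$, and let $u=\log_xp$ and $v=\log_xq$ satisfy $\|u\|,\|v\|\le\ell$, where $\Gamma K\ell^2\le1$.
Then $\dist(x,\cdot)$ is convex along the geodesic from $p$ to $q$, and
\[
\|P_{p\to x}\log_pq-(v-u)\|\le\Gamma K\ell\,\|u\wedge v\| .
\]
\end{lemma}

\begin{proof}
The geodesic $\gamma\colon[0,1]\to D$ from $p$ to $q$ lies in $\bar B(x,2\ell)$.
Let $X$ and $H$ be the gradient and Hessian of $\frac12\dist(x,\cdot)^2$ along it.
We have $HX=X$.
By Hessian comparison~\citep[Ch.~11]{lee}, the eigenvalues of $H$ on $X^\perp$ lie in $[s\cot s,\,s\coth s]\subseteq[1-s^2,1+s^2]$, where $s=\sqrt K\|X\|\le1/5$.
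This proves the convexity claim.
It follows that $\|X\|\le\ell$ and
\[
\|H\dot\gamma-\dot\gamma\|\le K\ell A,\qquad\text{where }A(t)=\|X\wedge\dot\gamma\| .
\]
The covariant derivative of $X\wedge\dot\gamma$ is $(H\dot\gamma-\dot\gamma)\wedge\dot\gamma$, whose norm is at most $2K\ell^2A$.
By Gr\"onwall's inequality, $A\le2A(0)$.
Integrating $\nabla_tX=H\dot\gamma$, with $X(0)=P_{x\to p}u$ and $X(1)=P_{x\to q}v$, gives
\begin{equation}\label{g1}
\|P_{q\to p}P_{x\to q}v-P_{x\to p}u-\log_pq\|\le2K\ell A(0).
\end{equation}

Next let $\Sigma(s,t)=\exp_x(s\log_x\gamma(t))$ for $s,t\in[0,1]$.
Let $V(s,t)$ be parallel in $s$, with $V(0,t)=v$.
The Hessian of $\dist(x,\cdot)$ is positive semidefinite here, so the normal part of the Jacobi field $\partial_t\Sigma$ has nondecreasing norm in $s$.
Hence $\|\partial_s\Sigma\wedge\partial_t\Sigma\|\le A(t)$.
By polarization, the curvature tensor satisfies $\|\mathrm{Rm}(a,b)\|\le O(K)\|a\wedge b\|$.
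Integrating $\nabla_s\nabla_tV=\mathrm{Rm}(\partial_s\Sigma,\partial_t\Sigma)V$ in $s$ and then in $t$ gives
\begin{equation}\label{g2}
\|P_{q\to p}P_{x\to q}v-P_{x\to p}v\|\le O(K\ell)A(0).
\end{equation}
By~\eqref{g1} and~\eqref{g2}, the vector $E=P_{p\to x}\log_pq-(v-u)$ satisfies $\|E\|\le\Gamma'K\ell A(0)$ for an absolute constant $\Gamma'$.
Finally, $A(0)=\|u\wedge(v+E)\|\le\|u\wedge v\|+\ell\|E\|$.
Take $\Gamma=\max\{100,2\Gamma'\}$.
\end{proof}

Put $\theta_0=\theta/(10d)$.
For $\ell=2R$, the bound in Lemma~\ref{geom} is at most $\frac{\theta_0}{2R}\|u\wedge v\|$.
Since $u\wedge v=u\wedge(v-u)$, we get in particular
\begin{equation}\label{chart}
|P_{p\to x}\log_pq-(v-u)|\le\theta\,|v-u| .
\end{equation}

The \emph{gauge} of a compact set $S$ that is star-shaped about $0$ is $N(v)=\inf\{t>0:v\in tS\}\in[0,\infty]$.
It is positively homogeneous and lower semicontinuous.
We write $\Nb$ for the gauge of $\conv S$.
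It is subadditive, and $\Nb\le N$.
The next lemma says that, for logarithms of g-convex sets, $N$ behaves like a convex function if we allow small relative displacements.

\begin{lemma}\label{gauge}
Let $S=\log_xC$, where $C\subseteq D\cap\bar B(x,2R)$ is closed, g-convex and contains $x$.
\begin{enumerate}
\item[(a)] For all $v,h$ there is $\xi$ with $|\xi|\le\theta|h|$ and $N(v+h+\xi)\le N(v)+\Nb(h)$.
\item[(b)] Given $t\in[0,1]$ and finite bounds $N(v)\le\alpha$ and $N(v')\le\alpha'$, we can compute, with $O(1)$ calls to $\exp$ and $\log$, a vector $v''$ such that
\[
N(v'')\le(1-t)\alpha+t\alpha',\qquad |v''-(1-t)v-tv'|\le\theta|v-v'| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider finitely many vectors $h^i=\alpha_i\log_xq^i$, with $q^i\in C$, $\alpha_i\ge0$ and $\bar\alpha=\sum_i\alpha_i>0$.
Let $p$ minimize $\sum_i\alpha_i\dist(\cdot,q^i)^2$ over $C$, and put $g=\sum_i\alpha_i\log_pq^i$.
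Optimality gives $\langle g,\log_pq^i\rangle\le0$ for each $i$.
Summing with weights $\alpha_i$ shows that $g=0$.
With $u=\log_xp\in S$, Lemma~\ref{geom} then gives
\begin{equation}\label{bary}
\bar\alpha u=\sum_ih^i+\xi,\qquad N(\bar\alpha u)\le\bar\alpha,\qquad \|\xi\|\le\frac{\theta_0}{2R}\sum_i\|u\wedge h^i\| .
\end{equation}
We bound $\xi$ in two ways.
First, $\|u\wedge h^i\|\le2R\alpha_i\|u\|$, so $\|\xi\|\le\theta_0\|\bar\alpha u\|$, and therefore
\begin{equation}\label{bary1}
\|\xi\|\le2\theta_0\Big\|\sum_ih^i\Big\| .
\end{equation}
Second, let $\Pi$ be the orthogonal projection onto $u^\perp$. Then
\begin{equation}\label{bary2}
\|\xi\|\le\theta_0\sum_i\|\Pi h^i\|,\qquad \sum_i\Pi h^i=-\Pi\xi .
\end{equation}

For (a), we may assume that $h\ne0$ and that the right side is finite.
Write $h=\sum_ih^i$ as above with $\bar\alpha=\Nb(h)$.
By~\eqref{bary1}, there is $h'$ with $N(h')\le\Nb(h)$ and $\|h'-h\|\le2\theta_0\|h\|$.
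Now apply~\eqref{bary} to the two vectors $v$ and $h'$, with weights $N(v)$ and $N(h')$.
By~\eqref{bary2}, $\|\Pi v\|\le\|h'\|+\|\xi\|$, and hence $\|\xi\|\le3\theta_0\|h'\|$.
The two displacements add up to at most $6\theta_0\|h\|\le\theta|h|$.

For (b), if $\alpha$ or $\alpha'$ is zero then so is the corresponding vector, and $(1-t)v+tv'$ works.
Otherwise take $q^1=\exp_x(v/\alpha)$ and $q^2=\exp_x(v'/\alpha')$, with weights $(1-t)\alpha$ and $t\alpha'$.
Then $p$ is the point at fraction $t\alpha'/\bar\alpha$ from $q^1$ to $q^2$, and we return $v''=\bar\alpha u$.
By~\eqref{bary2}, $\|\Pi v\|\le t\|v-v'\|+\|\xi\|$ and $\|\Pi v'\|\le(1-t)\|v-v'\|+\|\xi\|$.
So $\|\xi\|\le\theta_0(\frac12\|v-v'\|+\|\xi\|)$, which gives the claim.
\end{proof}

\head{Scaffolds}
We now define the object that takes the place of an ellipsoid.
A \emph{scaffold} of length $n\le d$ for $\Nb$ consists of widths $w_1\ge\dots\ge w_n>0$ and vectors $b^{j,\pm}$, $j\le n$, such that
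\[
b^{j,\pm}_{\le j}=\pm w_je^j,\qquad |b^{j,\pm}|\le\beta w_j,\qquad \Nb(b^{j,\pm})\le1 .
\]
Define the caps $\bar w_j=2^{-j}R/(100d)$.
A scaffold of length $d$ for the gauge $\Nb$ of $\conv S(x,C)$ is \emph{tight for $(x,C)$} if $w_j\le\bar w_j$ for all $j$, and if, whenever $w_j<\bar w_j$,
\begin{equation}\label{tight}
|v|\le\beta w_j\Nb(v)\qquad\text{for all $v$ with }v_{<j}=0 .
\end{equation}

A scaffold lets us cancel the coordinates of a vector $u$ one at a time.
Put $h^0=0$ and
\[
s_j=-\frac{u_j+h^{j-1}_j}{w_j},\qquad h^j=h^{j-1}+|s_j|\,b^{j,\operatorname{sign}s_j},\qquad \mu_j=\sum_{i\le j}|s_i| .
\]
Then $(u+h^j)_{\le j}=0$ and $\Nb(h^j)\le\mu_j$.
Both $h^j=h^j(u)$ and $\mu_j=\mu_j(u)$ depend only on $u_{\le j}$.

\begin{lemma}\label{elim}
Any scaffold of length at least $j$ satisfies
\begin{enumerate}
\item[(a)] $|h^j(u)|\le\Lambda|u_{\le j}|$ and $\mu_j(u)\le\Lambda|u_{\le j}|/w_j$.
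\end{enumerate}
A scaffold that is tight for $(x,C)$ also satisfies the following.
\begin{enumerate}
\item[(b)] $\Nb(-u)\le\mu_d(u)\le\Lambda\Nb(u)$.
\item[(c)] If $|(u-v)_{\le j}|\le\eta$, there is $v'$ with $v'_{\le j}=u_{\le j}$, $|v'-v|\le4\Lambda\eta$ and $N(v')\le N(v)+2\Lambda\eta/w_j$.
\end{enumerate}
In particular, if a tight scaffold for $(x,C)$ exists, then $x$ is a center of $C$.
\end{lemma}

\begin{proof}
(a) For $i\le j$, let $m_i=|u_{\le j}|+\beta\sum_{l\le i}|s_l|w_l$.
Then $|s_i|w_i\le m_{i-1}$, so $m_i\le(1+\beta)m_{i-1}$ and $m_j\le(1+\beta)^d|u_{\le j}|$.
Both $|h^j|$ and $w_j\mu_j$ are at most $m_j$.

(b) If $w_j<\bar w_j$, then~\eqref{tight} applied to $u+h^{j-1}$ gives $|s_j|\le\beta(\Nb(u)+\mu_{j-1})$.
If $w_j=\bar w_j$, then the proof of (a) and $|u|\le R\Nb(u)$ give $|s_j|\le L_0\Nb(u)$, where $L_0=100d\,2^d(1+\beta)^d$.
In both cases
\[
\Nb(u)+\mu_j\le(1+\beta)\big(\Nb(u)+\mu_{j-1}\big)+L_0\Nb(u).
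\]
Hence $\mu_d\le(1+\beta)^d(1+L_0/\beta)\Nb(u)\le\Lambda\Nb(u)$.
The first inequality holds because $h^d=-u$.

(c) Apply Lemma~\ref{gauge}(a) to $v$ and $h=h^j(v-u)$.
By (a), this moves $v$ by at most $2\Lambda\eta$ and increases $N$ by at most $\Lambda\eta/w_j$.
The remaining mismatch in the first $j$ coordinates is at most $\theta\Lambda\eta\le\eta/2$.
Repeat, and pass to the limit using lower semicontinuity.

Finally, (c) with $j=d$ and $v=0$ shows that $S(x,C)$ is a neighborhood of $0$, and (b) gives the inclusion required of a center.
\end{proof}

The limit in (c) appears only in the analysis, and the algorithm never computes it.
The next lemma shows that approximate data suffice to build a scaffold.

\begin{lemma}\label{straight}
Let $\sigma_1\ge\dots\ge\sigma_n>0$. Suppose we are given vectors $a^{j,\pm}$, $j\le n$, with $\Nb(a^{j,\pm})\le1$ and
\begin{equation}\label{rough}
|a^{j,\pm}|\le12\sigma_j,\qquad \big|a^{j,\pm}_{\le j}\mp\tfrac12\sigma_je^j\big|\le3d\kappa\sigma_j .
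\end{equation}
Then $O(d^3)$ operations produce a scaffold with widths $\sigma_j/8$ and with $\Nb(b^{j,\pm})\le1/2$.
\end{lemma}

\begin{proof}
Suppose the first $j-1$ pairs are built, and put $a=a^{j,\pm}+h^{j-1}(a^{j,\pm})$.
Then $a_{<j}=0$.
Since $d\kappa\Lambda<10^{-3}$, Lemma~\ref{elim}(a) gives $\pm a_j\ge0.49\sigma_j$, $|a|\le13\sigma_j$ and $\Nb(a)\le1.03$.
Take $b^{j,\pm}=\sigma_ja/(8|a_j|)$.
\end{proof}

\head{A nested search}
Given a tight scaffold, we can look for points of $S(x,C)$ near a prescribed box at a cost that does not depend on the widths.
We minimize over one coordinate at a time.
The one-dimensional routine below asks for accurate values only near the end, and this keeps the total cost singly exponential.

\begin{lemma}\label{oned}
Let $0<\eta\le U/4$, and let $\phi\colon I\to[0,U]$ be continuous on a compact interval, with
\[
\phi((1-\lambda)a+\lambda b)\le(1-\lambda)\phi(a)+\lambda\phi(b)+\eta/8\qquad(a,b\in I,\ \lambda\in[0,1]).
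\]
Suppose that a call at $a$ with accuracy $\eta'$ returns an estimate in $[\phi(a),\phi(a)+\eta']$.
Then we can obtain an estimate that is at most $\min\phi+\eta$, using calls whose accuracies $\eta_i$ lie in $(\eta/8,U/16]$ and satisfy $\sum_i1/\eta_i\le1552/\eta$.
\end{lemma}

\begin{proof}
Fix a minimizer $a^*$, with value $\phi^*$.
We make one pass for each $t=U,U/2,\dots$, and stop after the first pass with $t\le4\eta$.
Thus $t>2\eta$ in every pass.
We maintain that the current interval $I$ contains $a^*$ and a point $a$ with $|a-a^*|\ge|I|/4$ and $\phi(a)\le\phi^*+t$.
This holds initially.

In a pass, make calls of accuracy $t/16$ at the $97$ points of the grid on $I$ with spacing $h=|I|/96$.
Let $m$ be the least estimate, and mark the points whose estimate is at most $m+t/4$.
The first eighth of the segment from $a^*$ to $a$ has length at least $3h$, and $\phi\le\phi^*+3t/16$ on it.
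So it contains at least three grid points with estimates at most $\phi^*+t/4$, one of them within $h$ of $a^*$.
Hence $\phi^*\le m\le\phi^*+t/4$, these grid points are marked, and $\phi\le\phi^*+t/2$ at every marked point.

The marked points span an interval of length $\ell\ge2h$.
Extend it by $h$ on both sides, within $I$, to get the next interval.
The new interval contains $a^*$ and has length at most $2\ell$, and one of the two extreme marked points is at distance at least $\ell/2$ from $a^*$.
So the invariant holds for $t/2$.
The last pass gives $m\le\phi^*+\eta$.
Finally $\sum_t97\cdot16/t\le1552/\eta$.
\end{proof}

\begin{lemma}\label{search}
Suppose we have a tight scaffold for $(x,C)$, and let $S=S(x,C)$.
Let $o\in S$ and $0<\sigma\le8\bar w_1$, and let $\Omega\subseteq o+[-\sigma,\sigma]^d$ be a nonempty closed axis-parallel box.
Define
\[
G(v)=\max\Big\{N(v),\ \frac1{\kappa\sigma}\min_{y\in\Omega}|v-y|\Big\} .
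\]
With $2^{O(d)}$ membership tests, and $O(d^2)$ operations between tests, we can find a vector $v$ and a number $g$ such that $G(v)\le g\le\min G+\tau$.
\end{lemma}

\begin{proof}
Let $\omega_j=\min\{w_j,\kappa\sigma\}$, and let $k$ be the number of indices with $w_j\ge\kappa\sigma$.
Since $\bar w_d\ge\kappa\sigma$, inequality~\eqref{tight} holds for every $j>k$.
For $u\in\reals^j$, let $G_j(u)$ be the minimum of $G$ over the vectors whose first $j$ coordinates are $u$.
It is finite by Lemma~\ref{elim}(c), and attained because $G$ is lower semicontinuous and coercive.

\emph{Lipschitz bounds.}
Lemma~\ref{elim}(c) gives, for all $v$,
\begin{equation}\label{crude}
G_j(u)\le G(v)+4\Lambda\,|u-v_{\le j}|/\omega_j .
\end{equation}
In the last coordinate there is a better bound: for $u\in\reals^{j-1}$,
\begin{equation}\label{fine}
G_j(u,t')\le G_j(u,t)+3\beta\,|t'-t|/\omega_j .
\end{equation}
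Indeed, apply Lemma~\ref{gauge}(a) to a minimizer for $(u,t)$ and to $h=|t'-t|\,b^{j,\pm}/w_j$, with the sign of $t'-t$.
This increases $G$ by at most $2\beta|t'-t|/\omega_j$, and it misses $(u,t')$ by at most $\theta\beta|t'-t|$.
Now use~\eqref{crude} and $4\Lambda\theta\le1$.

\emph{Search intervals.}
Let $Q=2^{19}\ge13\beta^2$.
Put $U_j=Q^j/\kappa$ for $j<k$ and $U_j=\Lambda Q^j/\kappa$ for $j\ge k$, and let $U=U_d=2^{79d}$.
For $u\in\reals^{j-1}$, let $I_j(u)$ be the interval of radius $2\beta\omega_jU_{j-1}$ centered at $o_j$ if $j\le k$, and at $-h^{j-1}_j(u)$ if $j>k$.
Call a tuple \emph{admissible} if each coordinate lies in the interval determined by the earlier ones.
We claim that every admissible $u\in\reals^j$ satisfies
\begin{equation}\label{adm}
G_j(u)\le U_j,\qquad\text{and}\qquad\mu_j(u)\le U_j\ \text{ if }j\ge k .
\end{equation}
For $j=0$ this follows from $G(o)\le1/\kappa$.
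Assume it for an admissible $u\in\reals^{j-1}$, and let $v$ attain $G_{j-1}(u)$.
If $j\le k$, then $|v_j-o_j|\le\sigma+\kappa\sigma U_{j-1}\le2\omega_jU_{j-1}$.
If $j>k$, then~\eqref{tight} gives $|v+h^{j-1}(u)|\le2\beta w_jU_{j-1}$.
In both cases $v_j\in I_j(u)$, so
\begin{equation}\label{nest}
\min_{t\in I_j(u)}G_j(u,t)=G_{j-1}(u).
\end{equation}
By~\eqref{fine}, $G_j(u,t)\le(1+12\beta^2)U_{j-1}\le QU_{j-1}$ for all $t\in I_j(u)$.
If $j=k$, Lemma~\ref{elim}(b) applied to a minimizer for $(u,t)$ gives $\mu_k(u,t)\le\Lambda QU_{k-1}=U_k$.
If $j>k$, then $|s_j|\le2\beta U_{j-1}$, so $\mu_j(u,t)\le U_j$.
This proves~\eqref{adm}.

\emph{Near convexity.}
Let $u\in\reals^{j-1}$ be admissible, and let $v,v'$ attain $G_j(u,t)$ and $G_j(u,t')$ for some $t,t'\in I_j(u)$.
Then
\[
|v-v'|\le2\beta\Lambda U\omega_j .
\]
For $j\le k$, this holds because both vectors are within $2U\omega_j$ of $o$.
For $j>k$, it follows from~\eqref{tight}, since $(v-v')_{<j}=0$ and $\Nb(v-v')\le(1+\Lambda)U$.
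Interpolate between $v$ and $v'$ by Lemma~\ref{gauge}(b), with the bounds $G(v)$ and $G(v')$, and then restore the first $j$ coordinates by~\eqref{crude}.
The second term in $G$ is convex and $(\kappa\sigma)^{-1}$-Lipschitz.
So $G_j(u,\cdot)$ is convex on $I_j(u)$ up to the additive error
\[
(1+4\Lambda)\,\theta\,|v-v'|/\omega_j\le10\beta\Lambda^2U\theta\le2^{-10d}\le8^{-d}\tau .
\]

\emph{The recursion.}
Let $u\in\reals^j$ be admissible and let $8^{-j}\tau\le\eta\le U/4$.
We show, by downward induction on $j$, that $1552^{d-j}U/\eta$ tests suffice to find $v$ extending $u$ and $g$ with $G(v)\le g\le G_j(u)+\eta$.

For $j=d$, estimate $N(u)$ by bisection on $[0,U]$.
We have $N(u)\le t$ exactly when $y=u/t$ lies in $S$.
To decide this, check that $\|y\|\le R$, that $p=\exp_xy$ lies in $C$, and that $\log_xp=y$.
Bisection takes $\lceil\log_2(U/\eta)\rceil\le U/\eta$ tests.

For $j<d$, apply Lemma~\ref{oned} to $G_{j+1}(u,\cdot)$ on $I_{j+1}(u)$, and answer its calls recursively.
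Its hypotheses hold by~\eqref{fine}, \eqref{adm} and near convexity, and~\eqref{nest} identifies the minimum.
Its bound on $\sum_i1/\eta_i$ gives the claimed number of tests.

The case $j=0$, $\eta=\tau$ proves the lemma.
Between tests, each of the $d$ levels does $O(d)$ work, and converting between coordinates and tangent vectors takes $O(d^2)$ operations.
\end{proof}

\head{Moving the center}
We can now describe one round.
Suppose we hold a tight scaffold for $(x,C)$, with widths $w_j$, and let $S=S(x,C)$.

For $o\in S$ and $J\subsetneq\{1,\dots,d\}$, a \emph{probe} at scale $\sigma$ runs Lemma~\ref{search} on each of the boxes
\[
o+\{y:\ y_J=0,\ y_i=\pm\sigma,\ |y|\le\sigma\},
\]
one for each $i\notin J$ and each sign.
The probe \emph{succeeds} if some run returns $g\le1$.
It then yields a point $z\in S$ within $\kappa\sigma$ of that box, together with the index $i$ and the sign.
By Lemma~\ref{search}, the probe must succeed if there are $v$ and $y$ with
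\begin{equation}\label{complete}
N(v)\le1-\tau,\qquad y_J=0,\qquad |y|=\sigma,\qquad |v-o-y|\le\kappa\sigma/2 .
\end{equation}

Start with $o^0=0$, $J=\emptyset$ and $\sigma_0=\infty$.
For $j=1,\dots,d$, do the following.
\begin{enumerate}
\item Probe from $o^{j-1}$ at scale $\sigma=\tau w_j/\Lambda^2$. Then keep doubling $\sigma$, as long as $2\sigma\le\min\{\sigma_{j-1},8\bar w_j\}$ and the probe at scale $2\sigma$ succeeds.
\item Let $\sigma_j$ and $z^j$ be the scale and the point of the last successful probe, and add its index to $J$.
\item Compute $o^j$ from $o^{j-1}$ and $z^j$ by Lemma~\ref{gauge}(b), with $t=1/2$ and the bounds $1-2^{-j}$ and $1$.
\end{enumerate}
The new point is $x^+=\exp_xo^d$.
By induction $N(o^j)\le1-2^{-j-1}$.
So $x^+\in C$, and every probe starts from a point $o$ with $N(o)\le1-2\tau$.

The first probe of step $j$ always succeeds.
Indeed, $|J|=j-1$, so there is $y=\sum_{i\le j}\alpha_ib^{i,+}$ with $y_J=0$ and $|y|=\sigma$.
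Forward substitution, as in Lemma~\ref{elim}(a), gives $\sum_i|\alpha_i|w_i\le\Lambda\sigma$.
By Lemma~\ref{elim}(b), $\Nb(y)\le\Lambda^2\sigma/w_j=\tau$.
Lemma~\ref{gauge}(a), applied to $o^{j-1}$ and $y$, now gives~\eqref{complete}.
This first scale is at most $\min\{\sigma_{j-1},8\bar w_j\}$, because the $w_j$ are nonincreasing and $w_j\le\bar w_j$.

\begin{lemma}\label{move}
Suppose each $w_j/\bar w_1$ is an integer power of two.
After the steps above, $O(d^3)$ further operations produce a basis and a scaffold at $x^+$ with widths $w_j^+=\sigma_j/8$.
Each $w_j^+/\bar w_1$ is an integer power of two.
The new scaffold is tight for $(x^+,C')$ for every $C'$ that is close to $C$ at $x^+$.
\end{lemma}

\begin{proof}
Permute the basis vectors and change their signs so that step $j$ selected the index $j$ and the sign $+$.
This does not change $|\cdot|$.
At other points we use the parallel transport of this basis from $x$.
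By construction,
\[
|z^j-o^{j-1}|\le(1+\kappa)\sigma_j,\qquad \big|(z^j-o^{j-1})_{\le j}-\sigma_je^j\big|\le\kappa\sigma_j .
\]
Lemma~\ref{gauge}(b) then gives $|o^j-o^{j-1}|\le\sigma_j$ and $|(o^j-o^{j-1})_{\le j}-\frac12\sigma_je^j|\le\kappa\sigma_j$.
The scales are nonincreasing, so summing yields
\begin{equation}\label{drift}
\big|(o^m-o^{j-1})_{\le j}-\tfrac12\sigma_je^j\big|\le d\kappa\sigma_j\qquad(m\ge j).
\end{equation}

Call $j$ \emph{free} if $\sigma_j<8\bar w_j$.
For a free $j$, let $l=l(j)$ be the least index with $\sigma_l=\sigma_j$.
Then $\sigma_l<\min\{\sigma_{l-1},8\bar w_l\}$.
All scales and caps are powers of two times $\bar w_1$, so step $l$ stopped because its probe at scale $2\sigma_l$ failed.
We prove the following two statements by induction on $j$.
\begin{enumerate}
\item[(A$_j$)] If $j$ is free, $l=l(j)$, $v\in S$ and $|(v-o^{l-1})_{<l}|\le2d\kappa\sigma_j$, then $|v-o^{l-1}|\le5\sigma_j$.
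\item[(B$_j$)] $|o^m-o^{j-1}|\le10\sigma_j$ for all $m\ge j$.
\end{enumerate}
We first record a consequence.
Suppose (B$_i$) holds for all $i\le m$, and let $p=\exp_xo^m$.
Then~\eqref{chart} and~\eqref{drift} show that the vectors
\begin{equation}\label{arms}
a^{i,+}=\log_p(\exp_xz^i),\qquad a^{i,-}=\log_p(\exp_xo^{i-1})\qquad(i\le m)
\end{equation}
satisfy~\eqref{rough}.

\emph{Proof of} (A$_j$).
Write $\sigma=\sigma_j$, $o=o^{l-1}$ and $p=\exp_xo$.
For $v\in S$, put $\hat v=\log_p(\exp_xv)$, so that $|\hat v-(v-o)|\le\theta|v-o|$ by~\eqref{chart}.
Let $\Nb_p$ be the gauge of $\conv\{\hat v:v\in S\}$.
Lemma~\ref{gauge} applies at $p$ to the set $C\cap\bar B(x,R)$, which lies in $\bar B(p,2R)$.
We claim that
\begin{equation}\label{fail}
|y|\le4\sigma\Nb_p(y)\qquad\text{whenever }y_{<l}=0 .
\end{equation}
If not, there is such a $y$ with $|y|=4\sigma$ and $\Nb_p(y)\le1$.
Lemma~\ref{gauge}(a) at $p$, applied to $0$ and $y$, gives $v\in S$ with $|\hat v-y|\le4\theta\sigma$.
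Hence $|v-o|\le5\sigma$ and $|v-o-y|\le9\theta\sigma$.
Lemma~\ref{gauge}(b) at $x$, applied to $o$ and $v$ with $t=1/2$, gives $v''$ with $N(v'')\le1-\tau$ and $|v''-o-y/2|\le10\theta\sigma$.
By~\eqref{complete}, the probe at scale $2\sigma$ would then have succeeded.
This proves~\eqref{fail}.

By the induction hypothesis, \eqref{arms} with $m=l-1$ and Lemma~\ref{straight} provide a scaffold of length $l-1$ for $\Nb_p$.
Its widths are at least $\sigma/8$.
Suppose $v$ violates (A$_j$), and let $u=5\sigma\hat v/|v-o|$.
Then
\[
\Nb_p(u)\le1,\qquad |u|\ge5(1-\theta)\sigma,\qquad |u_{<l}|\le3d\kappa\sigma .
\]
Use that scaffold to form $y=u+h^{l-1}(u)$.
Then $y_{<l}=0$, and Lemma~\ref{elim}(a) gives $|y|\ge4.9\sigma$ and $\Nb_p(y)\le1.03$.
This contradicts~\eqref{fail}.

\emph{Proof of} (B$_j$).
If $j$ is free, then by~\eqref{drift} both $o^m$ and $o^{j-1}$ satisfy the hypothesis of (A$_j$), and the triangle inequality applies.
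Otherwise $|o^m-o^{j-1}|\le\sum_{i\ge j}8\bar w_i\le2\sigma_j$.
The induction is complete.

\emph{The new scaffold.}
Let $\Nb^+$ be the gauge of $\conv S(x^+,C)$.
Note that $22\sqrt d\,\sigma_1\le R$.
So the vectors~\eqref{arms} with $m=d$ lie in $S(x^+,C)$.
Lemma~\ref{straight} turns them into a scaffold with widths $w_j^+\le\bar w_j$ and with $\Nb^+(b^{j,\pm})\le1/2$.

Suppose $w_j^+<\bar w_j$, that is, $j$ is free, and let $l=l(j)$.
We claim that
\begin{equation}\label{newtight}
|y|\le11\sigma_j\Nb^+(y)=88\,w_j^+\Nb^+(y)\qquad\text{whenever }y_{<j}=0 .
\end{equation}
If not, there is such a $y$ with $|y|=11\sigma_j$ and $\Nb^+(y)\le1$.
Lemma~\ref{gauge}(a) at $x^+$ gives $q\in C$ with $|\log_{x^+}q-y|\le11\theta\sigma_j$.
By (B$_1$), $\dist(x,q)\le\sqrt d\,(10\sigma_1+12\sigma_j)\le R$, so $v=\log_xq$ lies in $S$.
By~\eqref{chart}, $|v-o^d-y|\le\kappa\sigma_j$.
By~\eqref{drift}, both $v$ and $o^d$ then satisfy the hypothesis of (A$_j$).
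Hence $|v-o^d|\le10\sigma_j$, which contradicts $|y|=11\sigma_j$.

Replacing $C$ by a set that is close to it at $x^+$ changes $\Nb^+$ by a factor between $1/2$ and $2$.
Since $\Nb^+(b^{j,\pm})\le1/2$ and $2\cdot88\le\beta$, inequality~\eqref{newtight} shows that the scaffold is tight for every such set.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{track}]
We maintain a scaffold at $x_k$ that is tight for every set close to $C_k$ at $x_k$.
These sets include $C_k$ itself, so $x_k$ is a center of $C_k$ by Lemma~\ref{elim}.
For $k=0$, take $w_j=\bar w_j$ and $b^{j,\pm}=\pm\bar w_je^j$.
This scaffold qualifies because every set close to $C_0$ at $\xorigin$ contains $\bar B(\xorigin,R/20)$.
In round $k$, run the steps above with $(x,C)=(x_k,C_{k+1})$, put $x_{k+1}=x^+$, and apply Lemma~\ref{move}.

Step $j$ of a round makes at most
\[
2+\log_2\frac{\Lambda^2\sigma_j}{\tau w_j}=O(d)+\log_2\frac{w_j^+}{w_j}
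\]
probes.
Over successive rounds the logarithms telescope.
Their sum is at most zero, because each width starts at its cap.
So $T$ rounds make $O(d^2T)$ probes, and each probe consists of at most $2d$ runs of Lemma~\ref{search}.
The bound on operations follows from Lemmas~\ref{search} and~\ref{move}.
\end{proof}

\section{Remaining obstacles}\label{obstacles}

What is left of Open Question~\ref{q} is the dependence on $d$.
Our argument loses an exponential factor in two main places.

\head{Triangular conditioning}
A scaffold controls the slices of a set along one flag of subspaces.
Lemma~\ref{elim} passes from the slices to the whole set by inverting a triangular system, and it loses a constant factor per coordinate.
As a result our centers have asymmetry $2^{O(d)}$, whereas the centroid of a Euclidean convex body has asymmetry at most $d$.
A polynomial bound along these lines would need a better conditioned description that still survives a change of base point.

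\head{Nesting}
The displacement in Lemma~\ref{gauge}(b) is proportional to the distance between the two vectors.
We can absorb it in a thin direction only after the much thicker coordinates have been fixed, which is why the search in Lemma~\ref{search} is nested.
Our algorithm also ignores subgradients.
\citet{hs} use them to cut in all directions at once on locally symmetric spaces.
We do not know whether a curvature bound alone allows this.

\end{document}
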